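# Envelope theorem and Euler equation in dynamic programming with a stochastic law of motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted dynamic programs in which the next endogenous state depends on the current state, the action, and a shock observed after the action is taken. The data are continuously differentiable, the shocks have conditionally compact support, and the optimal policy is interior, locally uniformly in the state. Without concavity, we prove the envelope theorem and the Euler equation under three further conditions: the value function is monotone; a small loss of stock can be made up under every shock; and the utility that can safely be drawn from an extra unit of stock is at least a fixed fraction of the cost of making up its loss. The fraction may decline over time provided that it is not summable, and this threshold is sharp. In concave problems with a state space bounded below, a strictly increasing value function is differentiable along every optimal path confined to a compact set of interior states. Concavity and interiority alone do not suffice, even with a linear law of motion.

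*Keywords*: Dynamic programming, Euler equation, Envelope Theorem, super-replication

## 1 Introduction

Many dynamic models have a return $F(x,a,z)$ and a law of motion $x'=f(x,a,z,z')$, where the shock $z'$ is unknown when the action $a$ is chosen. Differentiating the Bellman equation formally gives

$$D_xv(x,z)=D_xF+\beta\,\mathbf E\big[D_xv(x',z')D_xf\big],\qquad 0=D_aF+\beta\,\mathbf E\big[D_xv(x',z')D_af\big].$$

The purpose of this paper is to establish when these equations are valid.

The classical justification, due to Mirman and Zilcha (1975) and Benveniste and Scheinkman (1979), rests on replication. After a small change in today's state, the agent adjusts the action and reaches the same state tomorrow. This produces a smooth lower support of the value function. The device also underlies the non-concave theory: see Dechert and Nishimura (1983), the sandwich method of Clausen and Strub (2020), and Rincón-Zapatero (2019), who derives the Euler equation for stochastic problems with $x'=a$. The nonsmooth envelope theorems of Mordukhovich and Sagara (2019) and Hosoya (2025) likewise require an optimal successor state to remain feasible from neighboring states. Rincón-Zapatero and Santos (2009) allow binding constraints in concave problems, where the next state is again chosen directly.

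Under a stochastic law of motion, replication is usually impossible, because one adjustment of the action would have to offset the perturbation for every value of $z'$. Rincón-Zapatero (2019, Section 4) leaves this case open and points out the lack of general results even under concavity. Blume et al (1982) and Cruz-Suárez and Montes-de-Oca (2008) obtain differentiability from smoothness of the noise, while Cruz-Suárez et al (2012) work with the value iteration functions.

We show that exact replication can be replaced by a rough form of super-replication. Suppose that larger stocks are never harmful. Call *bid* the utility obtained from a marginal unit of stock by an adjustment that leaves future stocks no lower under any shock. Call *ask* the utility given up to make good the loss of that unit under every shock. Replication makes the two equal. Theorem 3.1 shows, for smooth problems with interior solutions, that it is enough for the bid to be at least $\delta_t$ times the ask at date $t$, with $\sum_t\delta_t=\infty$. No concavity, density of the shocks, or bound relating $\beta$ to $D_xf$ is needed. Theorem 3.3 treats concave problems without any replication hypothesis.

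Two examples mark the limits of the theory. The first is a savings problem with a linear law of motion, strictly concave utility and a unique, interior optimal policy. Its value function has a kink at which every optimal path is absorbed, and no function of the state solves the two equations above. The second shows that the conclusions of Theorem 3.1 can fail for every summable sequence $\delta_t$ in $[0,1)$.

| | concave | non-concave |
|---|---|---|
| $x'=a$ | $v$ is differentiable | the expected value function is differentiable at the optimal action |
| $x'=f(x,a,z,z')$ | false in general; true along compact interior paths if $v$ is strictly increasing and stocks are bounded below | false in general; true if $v$ is monotone, losses can be made up, and $\sum_t\delta_t=\infty$ |

Table 1: Smooth problems with interior solutions. The second row is established here.

Several ideas are borrowed. Rincón-Zapatero and Santos (2009) treat supergradients as asset prices and obtain differentiability by excluding bubbles. Our exclusion argument is modeled on Santos and Woodford (1997), and the divergence condition is of the type found by Cass (1972) and Montrucchio (2004). Multipliers lying in generalized gradients of the value function go back to Weitzman (1973) and Clarke and Vinter (1987); see also Marimon and Werner (2021). The proof of Theorem 3.3 adapts the classical passage from a Harnack inequality to a Liouville theorem.

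Section 2 sets out the model and the hypotheses. Section 3 gives the theorems and the examples. Section 4 concludes.

## 2 Dynamic programming

The model is a list $(X,Z,\Gamma,Q,f,F,\beta)$ with the following components.

1. $X\subset\mathbb R^l$ is a Borel set of endogenous states, and $Z$ is a Borel set of shocks in a Euclidean space. The set of interior states $s=(x,z)$ is $S=\operatorname{int}(X)\times Z$.
2. $\Gamma(x,z)\subset\mathbb R^k$ is the nonempty set of feasible actions. We write $\Omega=\{(x,a,z):a\in\Gamma(x,z)\}$, and $\Omega_z$ for its section at $z$.
3. $Q$ is a Markov transition function on $Z$.
4. $f:\Omega\times Z\to X$ is the law of motion.
5. $F:\Omega\to\mathbb R$ is the return, and $\beta\in(0,1)$ is the discount factor.

A plan chooses $a_t\in\Gamma(x_t,z_t)$ as a measurable function of $(z_0,\dots,z_t)$, and then $x_{t+1}=f(x_t,a_t,z_t,z_{t+1})$. The value function $v$ is the supremum of the expected discounted return over plans. The Bellman equation is

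$$v(x,z)=\sup_{a\in\Gamma(x,z)}\big\{F(x,a,z)+\beta Mv(x,a,z)\big\},\tag{2.1}$$

where the expected value function is

$$Mv(x,a,z)=\int_Z v\big(f(x,a,z,z'),z'\big)\,Q(dz'|z).$$

The following hypotheses are maintained throughout.

**H1:** For every compact $D\subset Z$ there is a compact $D'\subset Z$ with $Q(D'|z)=1$ for all $z\in D$.

**H2:** There is a set $U\subset\Omega$, open in $\mathbb R^l\times\mathbb R^k\times Z$, such that $F$ on $U$ and $f$ on $U\times Z$ are continuous and have continuous partial derivatives with respect to $(x,a)$. Moreover, $f(U\times Z)\subset\operatorname{int}(X)$.

**H3:** On $S$, the function $v$ is finite, continuous and satisfies (2.1). A Borel policy $g:S\to\mathbb R^k$ attains the supremum and generates optimal plans. For every compact $C\subset S$, the set $\{(x,g(x,z),z):(x,z)\in C\}$ lies in a compact subset of $U$.

**H4:** There is a closed convex cone $K\subset\mathbb R^l$ such that $v(y,z)\ge v(x,z)$ whenever $x,y\in\operatorname{int}(X)$ and $y-x\in K$.

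H1 holds when $Z$ is compact. The last part of H3 is the interiority requirement. It is automatic when the optimal correspondence is upper hemicontinuous and compact-valued on $S$, with graph in $U$. H4 always holds with $K=\{0\}$. It holds with $K=\mathbb R^l_+$ when $\Gamma$, $F$ and $f$ are nondecreasing in $x$, since a richer agent can then copy the actions of a poorer one.

Given $s_0\in S$, we let $s_t=(x_t,z_t)$ and $a_t=g(s_t)$ be the optimal path. Expectation conditional on $(z_0,\dots,z_t)$ is denoted by $\mathbf E_t$, and "adapted" refers to these histories. Gradients are row vectors. We write $F_{x,t}$ and $F_{a,t}$ for the gradients of $F$ at $(x_t,a_t,z_t)$, and

$$A_{t+1}=D_xf(x_t,a_t,z_t,z_{t+1}),\qquad B_{t+1}=D_af(x_t,a_t,z_t,z_{t+1}).$$

By H1–H3, if $s_0$ ranges over a compact subset of $S$, then for each fixed $t$ the state $s_t$ lies almost surely in a compact subset of $S$, and these derivatives are bounded. The bounds may depend on $t$.

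Let $K^*=\{q:q\xi\ge0\text{ for all }\xi\in K\}$. A *multiplier* at $s_0$ is an adapted, integrable process $(q_t)$ with values in $K^*$ that satisfies almost surely, for all $t\geq0$, the envelope equation and the Euler equation

$$q_t=F_{x,t}+\beta\mathbf E_t[q_{t+1}A_{t+1}],\tag{2.2}$$

$$0=F_{a,t}+\beta\mathbf E_t[q_{t+1}B_{t+1}].\tag{2.3}$$

The definition includes no transversality condition.

The non-concave theorem needs two more hypotheses. The first says that a small loss of stock can be made up.

**H5:** For every compact $C\subset S$ there are $L,r>0$ with the following property. If $s_0\in C$ and $\|h\|\le r$, there is $w\in\mathbb R^k$ with $\|w\|\le L\|h\|$, $(x_0+h,a_0+w,z_0)\in U$, and
$$f(x_0+h,a_0+w,z_0,z_1)-x_1\in K\quad\text{almost surely.}$$

The second concerns the linearized law of motion

$$\xi_0=\xi,\qquad \xi_{t+1}=A_{t+1}\xi_t+B_{t+1}\alpha_t.\tag{2.4}$$

A *hedge of length* $n\geq1$ is a list of Borel functions $\alpha_t(\xi,s_0,z_1,\dots,z_t)\in\mathbb R^k$, $0\le t<n$, bounded on compact subsets of $\mathbb R^l\times S\times Z^t$, such that $\xi_n\in K$ almost surely for every $(\xi,s_0)$. Its *bid* and *ask* are

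$$\underline b(s_0,\xi)=\sum_{t<n}\beta^t\mathbf E[F_{x,t}\xi_t+F_{a,t}\alpha_t],\qquad \overline b(s_0,\xi)=-\underline b(s_0,-\xi).$$

Both are Borel and bounded on compact sets. The hedge need not be optimal in any sense.

**H6:** There is a hedge, of some length $n$, with the following property. For every compact $C\subset S$ there are $\delta_m\in[0,1]$ with $\sum_{m\geq1}\delta_m=\infty$ such that, for all $s_0\in C$ and $m\ge1$, almost surely
$$\underline b(s_{mn},\xi)\ge\delta_m\,\overline b(s_{mn},\xi)\quad\text{for all }\xi\in K.$$

When $f=a$, both hypotheses hold trivially with $K=\{0\}$, $w=0$, $n=1$ and $\alpha_0=0$. The framework of Rincón-Zapatero (2019) is therefore included, except that H3 asks for interiority to be locally uniform in the state. Section 3.1 derives H5 and H6 from conditions on the derivatives of $F$ and $f$.

## 3 Envelope theorem and Euler equation

The main result follows. A hedge leaves a random surplus, which can be hedged in turn. Under H6, round $m$ converts at least a fraction $\delta_m$ of the value of the remaining surplus into utility. In the limit nothing is wasted, and we recover the lower support that replication provides in the classical case.

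**Theorem 3.1.** *Under H1–H5, a multiplier exists at every $s_0\in S$. If H6 also holds, there is a Borel function $p:S\to K^*$, bounded on compact sets, with the following properties.*

*(a) Uniformly for $(x,z)$ in compact subsets of $S$,*
$$v(x+h,z)\ge v(x,z)+p(x,z)h-o(\|h\|).$$
*The function $v(\cdot,z)$ is differentiable at $x$ if and only if $p(\cdot,z)$ is continuous at $x$, and then $D_xv(x,z)=p(x,z)$. If $v(\cdot,z)$ is concave, it is continuously differentiable on $\operatorname{int}(X)$.*

*(b) For every $s_0\in S$, the process $q_t=p(s_t)$ satisfies the envelope equation (2.2) and the Euler equation (2.3), and it is the only multiplier.*

*(c) For every $s_0\in S$, the function $Mv(x_0,\cdot,z_0)$ is differentiable at $a_0$, with gradient $\mathbf E[p(s_1)B_1]$. For $t\ge1$, the function $v(\cdot,z_t)$ is differentiable at $x_t$ almost surely on the event that*
$$\operatorname{rank}\,(B_t,\ A_tB_{t-1},\ \dots,\ A_t\cdots A_2B_1)=l.$$

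*Proof.* **Step 1: a perturbation inequality.** Let $C\subset S$ be compact. For $(x,z)\in C$ and small $h$, take $w$ from H5. By (2.1), H4 and H2,

$$v(x+h,z)-v(x,z)\ge F(x+h,g(x,z)+w,z)-F(x,g(x,z),z)\ge-L'\|h\|,$$

with a constant $L'$ depending only on $C$. Apply this on a compact set obtained by enlarging $C$ slightly in the $x$ directions, and exchange the roles of the two points. We obtain $L,r>0$ such that

$$|v(x+h,z)-v(x+h',z)|\le L\|h-h'\|\quad\text{for }(x,z)\in C,\ \ \|h\|,\|h'\|\le r.\tag{3.1}$$

This is the only use of H5.

Fix $T\geq1$ and let $s_0\in C$. Let $(h_t,w_t)_{t<T}$ be adapted, with $\|h_t\|+\|w_t\|\le\varepsilon$, and put $h_T=0$. Define

$$\Delta_t=v(x_t+h_t,z_t)-v(s_t),$$
$$R_{t+1}=v(x_{t+1}+A_{t+1}h_t+B_{t+1}w_t,z_{t+1})-v(x_{t+1}+h_{t+1},z_{t+1}).$$

For small $\varepsilon$, H3 gives $(x_t+h_t,a_t+w_t,z_t)\in U$. Use the action $a_t+w_t$ in (2.1) at the state $(x_t+h_t,z_t)$, expand $F$ and $f$ to first order, and apply (3.1) to the remainder of $f$. This yields

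$$\Delta_t\ge F_{x,t}h_t+F_{a,t}w_t+\beta\mathbf E_t[R_{t+1}+\Delta_{t+1}]-o(\varepsilon).$$

The derivatives are uniformly continuous on compact sets, so the remainder is bounded by a function $o(\varepsilon)$ that depends only on $C$ and $T$. Since $\Delta_T=0$, summation gives

$$v(x_0+h_0,z_0)-v(s_0)\ge\sum_{t<T}\beta^t\mathbf E[F_{x,t}h_t+F_{a,t}w_t+\beta R_{t+1}]-o(\varepsilon).\tag{3.2}$$

**Step 2: existence of multipliers.** Let $\partial v(s)$ be the Clarke generalized gradient of $v(\cdot,z)$ at $x$. It is nonempty, compact, convex and bounded by the local Lipschitz constant. It equals the superdifferential when $v(\cdot,z)$ is concave, and

$$\min_{q\in\partial v(s)}q\eta=\liminf_{y\to x,\ \varepsilon\downarrow0}\frac{v(y+\varepsilon\eta,z)-v(y,z)}{\varepsilon}=:v_\circ(s;\eta);$$

see Clarke (1983, Propositions 2.1.2 and 2.2.7). By H4, $\partial v(s)\subset K^*$. Since $v$ is continuous, the lower limit can be computed over a countable set, so $v_\circ$ is Borel and the correspondence $\partial v$ is measurable. By the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19), the minimum is attained by a Borel function of $(s,\eta)$.

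Let $P_0\subset\partial v(s_0)$ be a nonempty compact convex set such that

$$\liminf_{\varepsilon\downarrow0}\frac{v(x_0+\varepsilon\xi,z_0)-v(s_0)}{\varepsilon}\le\max_{q\in P_0}q\xi\quad\text{for all }\xi.\tag{3.3}$$

The set $\partial v(s_0)$ itself qualifies. We claim that there is a multiplier with $q_0\in P_0$ and $q_t\in\partial v(s_t)$ for all $t$.

Take any bounded adapted $(\xi_t,\alpha_t)$ that vanishes for large $t$, not necessarily satisfying (2.4), and put $\eta_{t+1}=A_{t+1}\xi_t+B_{t+1}\alpha_t-\xi_{t+1}$. Apply (3.2) to $(\varepsilon\xi_t,\varepsilon\alpha_t)$ and divide by $\varepsilon$. The quotients $R_{t+1}/\varepsilon$ are bounded by (3.1), so Fatou's lemma and (3.3) give

$$\max_{q\in P_0}q\xi_0\ge\sum_t\beta^t\mathbf E\big[F_{x,t}\xi_t+F_{a,t}\alpha_t+\beta v_\circ(s_{t+1};\eta_{t+1})\big].\tag{3.4}$$

Let $\mathcal P$ be the set of adapted processes with $q_0\in P_0$ and $q_t\in\partial v(s_t)$ almost surely. At each date the admissible $q_t$ form a nonempty, closed, bounded, convex subset of $L^2$. Thus $\mathcal P$ is convex, and compact in the product of the weak $L^2$ topologies. So is its image under the continuous affine map

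$$q\longmapsto\big(F_{x,t}+\beta\mathbf E_t[q_{t+1}A_{t+1}]-q_t,\ \ F_{a,t}+\beta\mathbf E_t[q_{t+1}B_{t+1}]\big)_{t\ge0}.$$

Suppose that zero is not in the image. Strict separation provides an adapted, square integrable $(\xi_t,\alpha_t)$, vanishing for large $t$, with

$$\inf_{q\in\mathcal P}\Big\{-q_0\xi_0+\sum_t\beta^t\mathbf E[F_{x,t}\xi_t+F_{a,t}\alpha_t+\beta q_{t+1}\eta_{t+1}]\Big\}>0.$$

Each coordinate of the image is bounded in $L^2$, so by truncation we may take $(\xi_t,\alpha_t)$ bounded. Choosing $q_0$ to maximize $q_0\xi_0$ and each $q_{t+1}$ to minimize $q_{t+1}\eta_{t+1}$ now contradicts (3.4). This proves the claim and the first assertion of the theorem.

**Step 3: uniqueness.** Assume H6 and let $q$ be any multiplier at $s_0$. If $(\xi_t,\alpha_t)$ is bounded, adapted and obeys the recursion in (2.4) between dates $\tau$ and $T$, then (2.2) and (2.3) telescope to

$$q_\tau\xi_\tau=\sum_{t=\tau}^{T-1}\beta^{t-\tau}\mathbf E_\tau[F_{x,t}\xi_t+F_{a,t}\alpha_t]+\beta^{T-\tau}\mathbf E_\tau[q_T\xi_T].\tag{3.5}$$

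The last term is nonnegative when $\xi_T\in K$. Let $\eta$ be a bounded random vector known at date $\tau$. Starting the hedge at that date from $\eta$ and from $-\eta$, we get

$$\underline b(s_\tau,\eta)\le q_\tau\eta\le\overline b(s_\tau,\eta)\quad\text{almost surely.}\tag{3.6}$$

Now run the hedge repeatedly, restarting it at each date $jn$ from $(\xi_{jn},s_{jn})$. The first $m$ rounds form a hedge of length $mn$, whose bid we call $b_m$. By (3.5),

$$r_m:=q_0\xi-b_m(s_0,\xi)=\beta^{mn}\mathbf E[q_{mn}\xi_{mn}]\ge0.$$

Since $\xi_{mn}\in K$, hypothesis H6 and (3.6) give

$$r_m-r_{m+1}=\beta^{mn}\mathbf E\,\underline b(s_{mn},\xi_{mn})\ge\delta_m\beta^{mn}\mathbf E\,\overline b(s_{mn},\xi_{mn})\ge\delta_mr_m.$$

Bounding $r_1$ by (3.6), we conclude that

$$0\le q_0\xi-b_m(s_0,\xi)\le\big(\overline b(s_0,\xi)-\underline b(s_0,\xi)\big)\prod_{j=1}^{m-1}(1-\delta_j).\tag{3.7}$$

For fixed $\xi$, the right side tends to zero uniformly on compact subsets of $S$.

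The functions $b_m$ do not depend on $q$. Hence all multipliers at $s_0$ have the same initial value, which we call $p(s_0)$, and

$$p(s)\xi=\lim_{m\to\infty}b_m(s,\xi)\quad\text{for every }s\in S.\tag{3.8}$$

In particular, $p$ is Borel, bounded on compact sets, and takes values in $K^*$. Let $e_1,\dots,e_l$ be the unit vectors. Applying (3.5) to the $m$-round hedge started at date $t$ gives $b_m(s_t,\pm e_i)\le\pm q_te_i$. Letting $m\to\infty$, we obtain $q_t=p(s_t)$ almost surely. Since a multiplier exists, (b) follows.

**Step 4: the lower support.** Fix a compact $C$ and $\gamma>0$. By (3.7), there is $m$ such that $b_m(s,e)\ge p(s)e-\gamma$ for all $s\in C$ and $e\in\{\pm e_1,\dots,\pm e_l\}$. Write $h=\sum_e\lambda_ee$ with $\lambda_e\ge0$ and $\sum_e\lambda_e\le l\|h\|$. Let $(\xi^e_t,\alpha^e_t)$ be the $m$-round hedge from $e$. In (3.2), take $T=mn$ and

$$(h_t,w_t)=\sum_e\lambda_e(\xi_t^e,\alpha_t^e),\qquad t<T.$$

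These perturbations are $O(\|h\|)$, uniformly on $C$. We have $R_t=0$ for $1\le t<T$. Also $R_T\ge0$ by H4, because $\sum_e\lambda_e\xi_T^e\in K$. Therefore

$$v(x+h,z)-v(x,z)\ge p(x,z)h-l\gamma\|h\|-o(\|h\|)$$

uniformly on $C$. As $\gamma$ is arbitrary, the inequality in (a) holds.

**Step 5: differentiability.** Let $P(s)$ be the set of limits of sequences $p(y_j,z)$ with $y_j\to x$, constant sequences included. It is compact and contains $p(s)$. Applying the inequality in (a) at $(y_j,z)$ and passing to the limit gives

$$v(x+h,z)-v(s)\ge\max_{q\in P(s)}qh-o(\|h\|).$$

Applying it at $(x+h,z)$ with displacement $-h$ gives

$$v(x+h,z)-v(s)\le p(x+h,z)h+o(\|h\|).$$

The distance from $p(x+h,z)$ to $P(s)$ tends to zero with $h$, and so

$$v(x+h,z)-v(s)=\max_{q\in P(s)}qh+o(\|h\|).\tag{3.9}$$

Thus $v(\cdot,z)$ is differentiable at $x$ exactly when $P(s)=\{p(s)\}$, that is, when $p(\cdot,z)$ is continuous at $x$. If $v(\cdot,z)$ is concave, its directional derivative is concave in $h$. It is also convex by (3.9), hence linear. This completes the proof of (a).

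For the first part of (c), the inequality in (a) at $s_1$ and the Bellman equation at $s_0$ give

$$\mathbf E[p(s_1)B_1]w-o(\|w\|)\le Mv(x_0,a_0+w,z_0)-Mv(x_0,a_0,z_0)\le-\beta^{-1}F_{a,0}w+o(\|w\|).$$

The two linear terms agree by (2.3).

For the second part, let $\rho(s;\xi)=\max_{q\in P(s)}(q-p(s))\xi\ge0$. This function is Borel, since by (3.9) it is a limit of difference quotients minus $p(s)\xi$. Apply (3.2) with $T=1$ to $(\varepsilon\xi,\varepsilon\alpha)$, divide by $\varepsilon$, and use dominated convergence. Subtracting (2.2) and (2.3), multiplied by $\xi$ and $\alpha$, we find

$$\rho(s_0;\xi)\ge\beta\,\mathbf E\,\rho(s_1;A_1\xi+B_1\alpha)\quad\text{for all }s_0,\xi,\alpha.$$

Iterate this along (2.4), with $\xi_0=0$ and deterministic $\alpha_0,\dots,\alpha_{t-1}$. It follows that $\rho(s_t;\xi_t)=0$ almost surely. Taking one $\alpha_\tau$ to be plus or minus a unit vector, and the others zero, makes $\xi_t$ plus or minus any given column of the matrix in (c). So, almost surely, $q-p(s_t)$ annihilates all these columns for every $q\in P(s_t)$. When the rank is $l$, this forces $P(s_t)=\{p(s_t)\}$. □

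The proof perturbs only $(x,a)$. It therefore applies unchanged if the action has a further component, such as a discrete choice, in a metric space $Y$. One takes $U$ open in $\mathbb R^l\times\mathbb R^k\times Y\times Z$ and holds that component at its optimal value.

### 3.1 Conditions on the primitives

In case (i) below the action is consumption, and the optimal path may be unbounded or approach the boundary of $X$. Case (ii) allows any number of stocks and actions. Inequalities between vectors or matrices are entrywise, and $\gg$ means strict inequality in every entry.

**Corollary 3.2.** *Let $Z$ be compact and let H2–H4 hold with $K=\mathbb R^l_+$. Suppose that one of the following holds, the sign conditions being required on $U\times Z$.*

*(i) $l=k=1$, $D_xF\ge0$, $D_aF\ge0$, $D_xf\ge0$ and $D_af<0$. Moreover, $\mu=-D_xf/D_af$ satisfies $\min_{z'}\mu\ge\delta\max_{z'}\mu$ on $U$ for a constant $\delta\in(0,1]$. In this case put $\Lambda=\min_{z'}\mu$.*

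*(ii) There are $\iota\in\mathbb R^k$ and a continuous $k\times l$ matrix function $\Lambda$ on $U$ such that*
$$D_af\,\iota\gg0,\qquad D_xf+D_af\,\Lambda\ge0,\qquad D_xF+D_aF\,\Lambda\gg0.$$
*Moreover, the optimal paths from each compact subset of $S$ remain almost surely in a compact subset of $S$.*

*Then all the conclusions of Theorem 3.1 hold. With $\Lambda_t=\Lambda(x_t,a_t,z_t)$ and $N_{t+1}=A_{t+1}+B_{t+1}\Lambda_t$,*

$$p(s_0)=\sum_{t=0}^\infty\beta^t\,\mathbf E\big[(F_{x,t}+F_{a,t}\Lambda_t)N_t\cdots N_1\big].\tag{3.10}$$

*Proof.* In case (i) put $\iota=-1$. In both cases, for $s_0$ in a compact set, $A_1$ is bounded and the entries of $B_1\iota$ are bounded below by a positive constant. A first order expansion shows that $w=L\|h\|\iota$ satisfies the inclusion in H5 when $L$ is large and $h$ is small.

We construct hedges of length one. For $\xi\in K$, take $\alpha_0=\Lambda_0\xi$, so that $\xi_1=N_1\xi\in K$.

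In case (i), take $\alpha_0=(\max_{z'}\mu)\xi$ for $\xi<0$. Then $\xi_1\geq0$, and for $\xi\ge0$,

$$\underline b(s_0,\xi)=\big(F_{x,0}+F_{a,0}\min_{z'}\mu\big)\xi\ \ge\ \delta\big(F_{x,0}+F_{a,0}\max_{z'}\mu\big)\xi=\delta\,\overline b(s_0,\xi).$$

In case (ii), take $\alpha_0=L(s_0)\|\xi\|\iota$ for $\xi\notin K$, where $L(s_0)=\max_{i,z_1}\|A_1\|/(B_1\iota)_i$. On a compact set containing the paths there are $c,c'>0$ with $\underline b\ge c\|\xi\|$ and $\overline b\le c'\|\xi\|$ for $\xi\in K$.

In both cases H6 holds with constant $\delta_m$. Formula (3.10) is (3.8) applied to the unit vectors. □

Substituting (3.10) into (2.3) gives an Euler equation that involves only the primitives and the optimal path.

As an illustration, consider a growth model with return $u(a)$ and

$$x'=\theta(z')x+\gamma(z')\big(y(x,z)-a\big).$$

The survival rate of capital $\theta$ and the efficiency of investment $\gamma$ are positive, continuous and unknown when investment is chosen. The functions $u$ and $y(\cdot,z)$ are smooth and increasing, but need not be concave. One-period replication is impossible when $\theta/\gamma$ is random. However, $\mu=D_xy+\theta/\gamma$, so (i) holds with $\delta=\min(\theta/\gamma)/\max(\theta/\gamma)$. Under the standing hypotheses of the corollary, $v$ is thus differentiable almost surely along the optimal path from date 1 on, for any distribution of the shocks.

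### 3.2 Concave problems

We call the problem *concave* if $X$ and the sets $\Omega_z$ are convex, and the functions $F(\cdot,\cdot,z)$, $v(\cdot,z)$ and $qf(\cdot,\cdot,z,z')$, $q\in K^*$, are concave. For $K=\mathbb R^l_+$, the last condition says that the components of $f$ are concave. For $K=\{0\}$, it says that $f$ is affine in $(x,a)$.

The next theorem uses neither H5 nor H6. It rests on the observation that supergradients which stay within a constant factor of each other along the optimal path must coincide.

**Theorem 3.3.** *Let the problem be concave and satisfy H1–H4, and let $s_0\in S$. Suppose that one of the following holds.*

*(i) $X\subset X_0+K$ for a bounded set $X_0$; the inequality in H4 is strict for $y\ne x$; and the optimal path from $s_0$ remains almost surely in a compact subset of $S$.*

*(ii) $K=\mathbb R^l_+$; $\operatorname{int}(X)=\underline x+\mathbb R^l_{++}$; $v$ is bounded below on $S$; and there is a constant $\kappa$ such that, almost surely, $q'\le\kappa q$ for all $t$ and all $q,q'\in\partial v(s_t)$.*

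*Then $v(\cdot,z_t)$ is differentiable at $x_t$ almost surely for every $t\ge0$, and $q_t=D_xv(s_t)$ satisfies (2.2) and (2.3).*

*Proof.* A continuous function on $S$ that is concave in $x$ satisfies (3.1). Hence (3.2) and Step 2 of the previous proof apply. By concavity, every singleton in $\partial v(s_0)$ satisfies (3.3). Let $q_0$ be an extreme point of $\partial v(s_0)$, and let $q_0'$ be any point of that set. Step 2 extends them to multipliers $q$ and $q'$ with $q_t,q'_t\in\partial v(s_t)$.

In both cases there is $\kappa\ge1$ with $\kappa q_t-q_t'\in K^*$ for all $t$. In case (ii) this is assumed. In case (i), let $C$ be the compact set containing the path. Strict monotonicity and compactness give $r,c>0$ such that

$$v(x+r\xi,z)-v(x,z)\ge cr$$

for all $(x,z)\in C$ and all unit vectors $\xi\in K$. Every supergradient at a point of $C$ therefore assigns to such a $\xi$ a value in $[c,L]$, with $L$ as in (3.1). We may take $\kappa=\max\{1,L/c\}$.

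Define

$$\hat q_t=q_t+\kappa^{-1}(q_t-q_t').$$

This process satisfies (2.2) and (2.3), because these equations are affine. It takes values in $K^*$, because $\kappa\hat q_t=q_t+(\kappa q_t-q_t')$. We show that $\hat q_0\in\partial v(s_0)$.

Let $(y_t,c_t)$ be the optimal states and actions from $(y_0,z_0)\in S$, driven by the same shocks. Concavity of $F$ and of $\hat q_{t+1}f$, together with (2.2) and (2.3), gives

$$F(y_t,c_t,z_t)-F(x_t,a_t,z_t)+\beta\mathbf E_t[\hat q_{t+1}(y_{t+1}-x_{t+1})]\le\hat q_t(y_t-x_t).$$

Summing over $t$, we obtain

$$v(y_0,z_0)-v(s_0)\le\hat q_0(y_0-x_0)+\limsup_{T\to\infty}\beta^T\mathbf E[\hat q_T(x_T-y_T)].\tag{3.11}$$

In case (i), $\hat q_T$ and $x_T$ are bounded uniformly in $T$, while $y_T\in X_0+K$ and $\hat q_T\in K^*$. So $\hat q_T(x_T-y_T)$ is bounded above by a constant.

In case (ii), $0\le\hat q_T\le2q_T$. The supergradient inequality, evaluated at points approaching $\underline x$, gives

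$$\hat q_T(x_T-y_T)\le2q_T(x_T-\underline x)\le2\big(v(s_T)-\inf_Sv\big).$$

Moreover, by H3,

$$\beta^T\mathbf Ev(s_T)=v(s_0)-\sum_{t<T}\beta^t\mathbf EF(x_t,a_t,z_t)\longrightarrow0.$$

In either case the last term of (3.11) is nonpositive, so $\hat q_0\in\partial v(s_0)$. But $q_0=(\kappa\hat q_0+q_0')/(\kappa+1)$ and $q_0$ is extreme, whence $q_0'=q_0$. The superdifferential is a singleton, and $v(\cdot,z_0)$ is differentiable at $x_0$.

By the Markov property, the hypotheses hold at almost every $s_t$ in place of $s_0$. Hence $\partial v(s_t)=\{q_t\}$ almost surely, which proves the theorem. □

With $K=\{0\}$, case (i) covers affine laws of motion on a bounded state space, with no monotonicity at all.

### 3.3 Counterexamples

The first example shows that the Benveniste–Scheinkman theorem does not carry over to stochastic laws of motion without some additional hypothesis.

**Example 3.4.** Let the shocks be independent and equal to $0$ or $R>0$ with probability $1/2$ each. Take

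$$X=[-1,\infty),\qquad x'=z'x-a,\qquad F=u(a),\qquad\Gamma(x)=\big[-R-1,\ 1+R\min\{x,0\}\big].$$

The upper bound on $a$ is the borrowing limit $x'\ge-1$. Let $u$ be smooth, with $u(0)=0$, $u'>0$, $u''<0$ and

$$\beta R\,u'(0)>2u'(-R).$$

For instance, take $\beta=0.9$, $R=3$ and $u(a)=1-e^{-a/20}$. We claim that the unique optimal policy and the value function are

$$g(x)=R\min\{x,0\},\qquad v(x)=u\big(R\min\{x,0\}\big).$$

Let $\phi=u\circ g$, and insert it in the right side of (2.1). The smaller of the two possible next states is $g(x)-a$. If $a\le g(x)$, both next states are nonnegative, so the objective is $u(a)$, which is strictly increasing. If $a>g(x)$, use $\phi\le0$ and $\phi(y)\le Ru'(0)y$ for $y<0$. The objective is then at most

$$u(g(x))+\Big(u'(-R)-\frac{\beta R}2u'(0)\Big)(a-g(x))<u(g(x)).$$

Thus $\phi$ solves (2.1), with unique maximizer $g$. Since $F$ and $\phi$ are bounded, $\phi=v$.

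The problem is concave and satisfies H1–H5, with $K=\mathbb R_+$ and $w=-R|h|$. Optimal actions are at distance at least one from the boundary of $\Gamma(x)$. From date 1 on, optimal states are at distance at least one from the boundary of $X$.

Nevertheless, $v$ has a kink at $0$, and every optimal path reaches $0$ in finite time almost surely and stays there. The expected value function $Mv(0,a,z)=v(-a)$ has a kink at the optimal action $a=0$.

Furthermore, *no* function $p(x,z)$ makes $q_t=p(s_t)$ a solution of (2.2) and (2.3). At $x=0$, equation (2.2) reads $p(0,z)=\frac{\beta R}2p(0,R)$ for both values of $z$. Since $\beta R>2$, this forces $p(0,\cdot)=0$, and then (2.3) gives $u'(0)=0$, a contradiction.

The example shows that strict monotonicity cannot be dropped from Theorem 3.3(i). Neither can concavity. Let $\psi=\arctan$, and add $\psi(x)-\beta\mathbf E\,\psi(z'x-a)$ to the return. The optimal policy is unchanged and the value function becomes $v+\psi$, which is strictly increasing and has the same kink.

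The second example shows that the quantitative conditions in H6 and in Theorem 3.3(ii) cannot be relaxed.

**Example 3.5.** Let $(\delta_t)$ be any sequence in $[0,1)$, and put

$$\lambda_t=\frac{1-\delta_t}{1+\delta_t},\qquad\sigma_t=\prod_{\tau\ge t}\lambda_\tau.$$

Then $\sigma_t>0$ if and only if $\sum_\tau\delta_\tau<\infty$. The shock is $z_t=(t,\epsilon_t)$, where the $\epsilon_t$ are independent fair signs. Take $X=[-1,\infty)$, $F=a$, and

$$x_{t+1}=\frac{1+\lambda_t\epsilon_{t+1}}\beta\,x_t-a_t,\qquad\Gamma(x,z_t)=\Big[-\frac3\beta,\ g_t(x)+1\Big],\qquad g_t(x)=\frac{x-\lambda_t|x|}\beta.$$

We claim that $g_t$ is optimal and that $v(x,z_t)$ equals

$$\phi_t(x)=\frac{x-\sigma_t|x|}\beta.$$

The two possible next states differ by $2\lambda_t|x|/\beta$, so

$$a+\beta\mathbf E\phi_{t+1}(x')=\frac x\beta-\sigma_{t+1}\mathbf E|x'|\le\phi_t(x),$$

with equality at $a=g_t(x)$. As $\phi_t\ge-2/\beta$ on $X$, iteration shows that no plan yields more than $\phi_t(x)$. Under the policy $g$, started from $x$ at date $t$, we have $x_T\geq0$ and $\beta^{T-t}\mathbf Ex_T=|x|\lambda_t\cdots\lambda_{T-1}$ for $T>t$. Therefore

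$$\beta^{T-t}\mathbf E\phi_T(x_T)=\frac{|x|}{\beta}(\lambda_t\cdots\lambda_{T-1}-\sigma_t)\longrightarrow0,$$

so $g$ attains $\phi_t(x)$. This proves the claim.

The problem is concave and satisfies H1–H5 with $K=\mathbb R_+$. At date $t$, the one-period hedge $\alpha=g_t(\xi)$ has bid $(1-\lambda_t)/\beta$ and ask $(1+\lambda_t)/\beta$ per unit of stock. Their ratio is exactly $\delta_t$.

The value function is differentiable at the optimal steady state $x=0$ *if and only if* $\sum_t\delta_t=\infty$. When the series converges, all three conclusions of Theorem 3.1 fail. The concave kink of $v$ rules out the lower support in (a). The function $Mv(0,a,z_t)=\phi_{t+1}(-a)$ has a kink at the optimal action, contrary to (c). Uniqueness in (b) fails because, as substitution shows, each process

$$q_t=\frac{1+\theta\sigma_t\epsilon_1\cdots\epsilon_t}\beta,\qquad|\theta|\le1,$$

is a multiplier.

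Finally, every strictly increasing sequence $\sigma_t\to1$ with $\sigma_0>0$ arises in this way, by taking $\lambda_t=\sigma_t/\sigma_{t+1}$. The ratio $(1+\sigma_t)/(1-\sigma_t)$ of the one-sided derivatives of $v$ along the path can thus diverge arbitrarily slowly. Hence the constant $\kappa$ in Theorem 3.3(ii) cannot be replaced by any sequence $\kappa_t>1$ that tends to infinity.

## 4 Conclusions

When the next state depends on a shock not yet observed, concavity and interiority no longer imply the envelope theorem. For smooth monotone problems with interior solutions in which losses can be made up, we have shown that the theorem and the Euler equation survive, without concavity, as long as the ratio of bid to ask is bounded below by a nonsummable sequence. The multiplier is then unique, is a function of the current state, and is determined by derivatives of the primitives along the optimal path. In concave problems with stocks bounded below, strict monotonicity and a compact interior path are enough.

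Condition H6 is sharp in the sense of Example 3.5, but we do not claim that it is necessary in each individual model. Shocks with unbounded conditional support and binding constraints that depend on the endogenous state are not covered here.

## References

[1] Aliprantis, C. D., and K. C. Border (2006): *Infinite Dimensional Analysis*, 3rd ed. Berlin: Springer.

[2] Benveniste, L. M., and J. A. Scheinkman (1979): "On the Differentiability of the Value Function in Dynamic Models of Economics," *Econometrica*, 47, 727–732.

[3] Blume, L., D. Easley, and M. O'Hara (1982): "Characterization of Optimal Plans for Stochastic Dynamic Programs," *Journal of Economic Theory*, 28, 221–234.

[4] Cass, D. (1972): "On Capital Overaccumulation in the Aggregative, Neoclassical Model of Economic Growth: A Complete Characterization," *Journal of Economic Theory*, 4, 200–223.

[5] Clarke, F. H. (1983): *Optimization and Nonsmooth Analysis*. New York: Wiley.

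[6] Clarke, F. H., and R. B. Vinter (1987): "The Relationship between the Maximum Principle and Dynamic Programming," *SIAM Journal on Control and Optimization*, 25, 1291–1311.

[7] Clausen, A., and C. Strub (2020): "Reverse Calculus and Nested Optimization," *Journal of Economic Theory*, 187, 105019.

[8] Cruz-Suárez, H., and R. Montes-de-Oca (2008): "An Envelope Theorem and Some Applications to Discounted Markov Decision Processes," *Mathematical Methods of Operations Research*, 67, 299–321.

[9] Cruz-Suárez, H., G. Zacarías-Espinoza, and V. Vázquez-Guevara (2012): "A Version of the Euler Equation in Discounted Markov Decision Processes," *Journal of Applied Mathematics*, 2012, 103698.

[10] Dechert, W. D., and K. Nishimura (1983): "A Complete Characterization of Optimal Growth Paths in an Aggregated Model with a Non-Concave Production Function," *Journal of Economic Theory*, 31, 332–354.

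[11] Hosoya, Y. (2025): "Clarke Differentials and the Envelope Theorem in Dynamic Programming," arXiv:2509.17103.

[12] Marimon, R., and J. Werner (2021): "The Envelope Theorem, Euler and Bellman Equations, without Differentiability," *Journal of Economic Theory*, 196, 105309.

[13] Mirman, L. J., and I. Zilcha (1975): "On Optimal Growth under Uncertainty," *Journal of Economic Theory*, 11, 329–339.

[14] Montrucchio, L. (2004): "Cass Transversality Condition and Sequential Asset Bubbles," *Economic Theory*, 24, 645–663.

[15] Mordukhovich, B. S., and N. Sagara (2019): "Subdifferentials of Value Functions in Nonconvex Dynamic Programming for Nonstationary Stochastic Processes," arXiv:1909.00387.

[16] Rincón-Zapatero, J. P. (2019): "Differentiability of the Value Function and Euler Equation in Non-Concave Discrete-Time Stochastic Dynamic Programming," *Economic Theory Bulletin*, 8, 79–88.

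[17] Rincón-Zapatero, J. P., and M. S. Santos (2009): "Differentiability of the Value Function without Interiority Assumptions," *Journal of Economic Theory*, 144, 1948–1964.

[18] Santos, M. S., and M. Woodford (1997): "Rational Asset Pricing Bubbles," *Econometrica*, 65, 19–57.

[19] Weitzman, M. L. (1973): "Duality Theory for Infinite Horizon Convex Models," *Management Science*, 19, 783–789.
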